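# Optimal Nonparametric Iterative Teaching: Exact Rates for Every Bounded Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonparametric iterative machine teaching, a teacher feeds correctly labeled examples to a learner that runs functional gradient descent. Existing theory gives upper bounds for particular teachers. We determine how fast teaching can be. Let $A(\epsilon)$ be the least $\ell_1$ norm of the coefficients of a kernel expansion that approximates the target uniformly within $\epsilon$. For every bounded kernel, every target and every $p>1$, some teaching sequence reaches each accuracy $\epsilon$ in $O(\epsilon^{-p})$ steps if and only if $A(\epsilon)=O(\epsilon^{1-p})$. The same condition characterizes one-shot teaching of kernel ridge regression, so iterative and batch teaching have the same rates. Greedy functional teaching attains the optimal rate when $p>3/2$, and can miss it when $p<1.46$. A greedy teacher that also reviews old examples attains it for every $p>1$. Knowing $\epsilon$ in advance does not improve the rate when $p>2$, and we find exactly how much it can improve the exponent otherwise. For Matérn kernels the condition becomes a weighted count of wavelet coefficients. This gives minimax teaching dimensions of Besov balls and a polynomial separation between greedy and random teaching.

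## 1 Introduction

Machine teaching asks for the shortest set of examples that brings a given learner to a given model (Zhu, 2015). A batch teacher hands over one data set, and the learner solves an optimization problem on it. An iterative teacher supplies one example per gradient step. The number of steps it needs is the *iterative teaching dimension* (ITD) (Liu et al., 2017).

Zhang et al. (2023a) extended iterative teaching to functions. Their learner performs gradient descent in a reproducing kernel Hilbert space (RKHS). Random Functional Teaching (RFT) samples the examples, while Greedy Functional Teaching (GFT) shows the point of largest error. They bound the smallest squared loss derivative at the first $t$ examples by $O(1/t)$, and they express the advantage of GFT through a ratio that depends on the trajectory.

These bounds do not say what other teachers could achieve, or which targets are hard. This leaves a basic question: *for a given kernel and target, how many examples are necessary, and does the greedy teacher attain that number?*

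We answer it through one convex quantity, the coefficient mass $A(\epsilon)$ needed to represent the target within $\epsilon$. A truthful example with error $\epsilon$ adds mass of order $\epsilon$ to the learner's model. This suggests that about $A(\epsilon)/\epsilon$ examples are needed. There are two obstacles to a proof. A teacher might enlarge the error on purpose to obtain longer steps. In the other direction, a truthful teacher cannot choose the sign or size of a step, so it may waste mass. We show that the first strategy gains only a constant factor, and that reviewing old examples controls the waste. Our contributions are as follows.

- We characterize the attainable rates $\epsilon^{-p}$, $p>1$, for every bounded kernel and every individual target (Theorem 9). They equal the batch teaching rates of kernel ridge regression. This fixes the optimal exponent of every target that is not an absolutely convergent sum of kernel sections.
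- We prove that GFT is optimal for $p>3/2$ but not in general. We propose GFT with Review (GFT-R), which is optimal for every $p>1$.
- We treat teachers who design a separate sequence for each accuracy. They gain nothing in rate for $p>2$. For $1<p<2$ their exponent can be any number in $[2p-2,p]$, and no other (Theorem 10 and Proposition 11).
- For the Matérn kernel of order $s$ in dimension $d$, we show that each wavelet coefficient of level $j$ exceeding $\epsilon$ costs $2^{j(2s-d)}$ examples, in the sense of Theorem 12. Minimax rates follow (Corollary 13).

## 2 Related Work

**Machine teaching.** Liu et al. (2017) obtain exponential convergence for linear learners given a rich enough supply of examples. Lessard et al. (2019) use optimal control to show that greedy parametric teaching can be suboptimal. Nonparametric teaching has been extended to multiple learners, implicit neural representations and attention models (Zhang et al., 2023b; 2024; 2026). These works give descent guarantees. To our knowledge, none gives a lower bound against all teachers. Batch teaching dimensions are known for linear learners and for certain kernel learners (Liu et al., 2016; Kumar et al., 2021; Qian et al., 2022). Our batch result concerns truthful regression labels and holds for every bounded kernel.

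**Greedy approximation.** With the square loss, a normalized kernel and unit step size, GFT is matching pursuit (Mallat & Zhang, 1993). Our analysis of GFT uses an invariant of DeVore & Temlyakov (1996). It parallels the rates of Livshits (2004) on interpolation classes. The failure of GFT is deduced from the lower bound of Klusowski & Siegel (2023). Barron et al. (2008) bound orthogonal and relaxed greedy algorithms by the $\ell_1$ approximability of the target. Greedy kernel interpolation uses the same selection rule as GFT (Haasdonk et al., 2026). These algorithms refit or rescale the model, which a teacher cannot do. Our review steps resemble backward and away steps (Zhao & Yu, 2007; Lacoste-Julien & Jaggi, 2015), but each is an ordinary gradient step on a true label.

**Functional optimization and smoothness.** Our descent inequalities are versions of the classical worst-case analysis of gradient descent (Cesa-Bianchi et al., 1996; Hassibi et al., 1996). We use them as Bernstein inequalities to prove inverse theorems, following a standard pattern in approximation theory (DeVore & Lorentz, 1993). Berthier et al. (2020) give rates for noiseless SGD under random sampling. Weighted counts of wavelet coefficients come from Cohen et al. (2000). Our wavelet proof adapts ideas from tree approximation and weak-type estimates (Cohen et al., 2001; 2003).

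## 3 Notations

Let $\mathcal X$ be any set, for example a domain or a finite pool. Let $K$ be a positive semidefinite kernel with $K(x,x)\le M_K$. Its RKHS is $\mathcal H$, and $K_x=K(x,\cdot)$. The norm $\|\cdot\|_\infty$ is the supremum over $\mathcal X$.

For a finitely supported $\nu:\mathcal X\to\mathbb R$, write $K\nu=\sum_x\nu(x)K_x$ and call $\|\nu\|_1=\sum_x|\nu(x)|$ its *mass*. The reproducing property gives
$$\|K\nu\|_{\mathcal H}^2=\sum_x\nu(x)(K\nu)(x)\le\|\nu\|_1\|K\nu\|_\infty.\tag{1}$$

The target is $f^*$, the learner's model at time $t$ is $f_t$, and the residual is $r_t=f^*-f_t$. We put
$$h=r_0,\qquad R=\|h\|_\infty\in(0,\infty),\qquad \lambda_j=2^{-j}R.$$
We do not assume $h\in\mathcal H$. Asymptotic statements refer to $\epsilon\to0$.

**Definition 1.** The *teaching mass* of the target and its *teaching exponent* are
$$A(\epsilon)=\inf\{\|\nu\|_1:\|h-K\nu\|_\infty\le\epsilon\},\qquad p^*=1+\limsup_{\epsilon\to0}\frac{\log(1+A(\epsilon))}{\log(1/\epsilon)}.$$

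On a finite pool, $A(\epsilon)$ is the value of a linear program.

## 4 Optimal Nonparametric Iterative Teaching

We describe the learner, then the teachers, and then their rates. All proofs are in Appendix B.

### 4.1 Teaching settings

At time $t$ the teacher shows $(x_t,f^*(x_t))$. As in Zhang et al. (2023a), the learner updates
$$f_{t+1}=f_t-\eta_t\,\partial_1\mathcal L\big(f_t(x_t),f^*(x_t)\big)K_{x_t}.$$
We need only the following property of this update.

**Assumption 2.** The update is $f_{t+1}=f_t+c_tK_{x_t}$ with $c_t=\gamma_t\,r_t(x_t)$. The *gains* $\gamma_t$ satisfy $0<\gamma_-\le\gamma_t\le\gamma_+\le1/M_K$.

This holds when $\mathcal L(\cdot,y)$ is $\mu$-strongly convex, $L$-smooth and minimized at $y$, and the learning rates lie in $[\eta_-,1/(LM_K)]$ with $\eta_->0$. We write
$$\Gamma=\gamma_+/\gamma_-,\qquad \omega=2-\gamma_+M_K\ge1.$$

For a teaching sequence, let $\tau(\epsilon)$ be the first $t$ with $\|r_t\|_\infty\le\epsilon$. Define $\tau_{\mathcal H}(\epsilon)$ in the same way with the RKHS norm. For the losses above, $\|r_t\|_\infty^2$ is comparable to the discrepancy of Zhang et al. (2023a) at the greedy example.

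RFT and GFT each produce one sequence and use $\epsilon$ only to stop. A more powerful teacher chooses a new sequence for each accuracy. Its cost is
$$\mathrm{ITD}(\epsilon)=\min_{\text{sequences}}\tau(\epsilon).$$

We also consider a batch learner. Given $x_1,\dots,x_n$, with repetitions allowed, it returns
$$f_0+\arg\min_{\phi\in\mathcal H}\Big\{\|\phi\|_{\mathcal H}^2+\gamma_+\sum_{i=1}^n\big(h(x_i)-\phi(x_i)\big)^2\Big\}.\tag{2}$$
Let $\mathrm{TD}(\epsilon)$ be the least $n$ for which some such set gives uniform error at most $\epsilon$.

### 4.2 Functional teaching algorithms

**Greedy Functional Teaching.** GFT shows a maximizer of $|r_t|$. In statements about GFT we assume that the maximum is attained.

**Greedy Functional Teaching with Review.** Write $f_t=f_0+K\alpha$, where $\alpha(x)$ is the sum of the coefficients $c_s$ placed at $x$ so far. If $\alpha(x)$ and $r_t(x)$ have opposite signs, the learner has overshot at $x$. Showing $x$ again then pushes $\alpha(x)$ toward zero. GFT-R shows such points even when their error is well below the maximum.

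> **Algorithm 1 (GFT-R).**
>
> **Input:** review levels $0<\theta_1\le\theta_2\le\dots\le1$.
>
> Start in stage $j=1$ and repeat, with $r$ the current residual:
>
> 1. *Greedy step.* If $\|r\|_\infty>\lambda_j$, show any $x$ with $|r(x)|>\lambda_j$.
> 2. *Review step.* Otherwise, if some $x$ has $\alpha(x)r(x)<0$ and $|r(x)|>\theta_j\lambda_j$, show it.
> 3. Otherwise, pass to stage $j+1$.

The teacher can read $c_t$ from $f_{t+1}-f_t$. So GFT-R runs in the gray-box setting, where the model is visible but the loss and learning rate are not. It never computes $A(\epsilon)$.

### 4.3 Analysis of Iterative Teaching Dimension

For a comparison function $g\in\mathcal H$, put $e=h-g$ and $E_t=\|f_0+g-f_t\|_{\mathcal H}^2$.

**Lemma 3 (Sufficient descent).** Every step satisfies
$$E_{t+1}\le E_t-|c_t|\big(\omega|r_t(x_t)|-2|e(x_t)|\big).$$

**Lemma 4 (Speed limit).** Every teaching sequence satisfies
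$$E_T+\frac1{2\gamma_+}\sum_{t<T}c_t^2\le\|g\|_{\mathcal H}^2+2\gamma_+\sum_{t<T}e(x_t)^2,\tag{3}$$
$$\sum_{t<T}|c_t|\le\sqrt{2\gamma_+T}\,\|g\|_{\mathcal H}+2\gamma_+T\|e\|_\infty.\tag{4}$$

Take $g=0$ in (4). The mass moved in $T$ steps is then at most $2\gamma_+T$ times the *initial* error, however large the error becomes along the way. Applying this each time the error halves gives a bound for all teachers.

**Theorem 5 (Lower bound).** Every teaching sequence with $\tau(\lambda_J)<\infty$ satisfies
$$A(\lambda_J)\le\sum_{t<\tau(\lambda_J)}|c_t|\le4\gamma_+\sum_{j=1}^J\lambda_j\,\tau(\lambda_j).$$

The next two results go in the opposite direction.

**Theorem 6 (Convergence for GFT-R).** Define $m_0=0$ and
$$m_j=(1+6\Gamma\theta_j)\,m_{j-1}+6A(\theta_j\lambda_j/4).$$
If $m_J$ is finite, then
$$\tau(\lambda_J)\le\sum_{j=1}^J\frac{m_j-m_{j-1}}{\gamma_-\theta_j^2\lambda_j}.\tag{5}$$
In particular, let $p>1$ and $\theta_j\equiv\theta$ with $1+6\Gamma\theta<2^{p-1}$. If $A(\epsilon)\le D\epsilon^{1-p}$ for all $\epsilon>0$, then $\tau(\epsilon)\le CD\epsilon^{-p}/\gamma_-$, where $C$ depends only on $p,\Gamma,\theta$.

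**Theorem 7 (Convergence for GFT).** Let $p>1+1/(1+\omega)$, which holds whenever $p>3/2$. If $A(\epsilon)\le D\epsilon^{1-p}$ for all $\epsilon>0$, then GFT has $\tau(\epsilon)\le CD\epsilon^{-p}/\gamma_-$, where $C$ depends only on $p,\omega$.

The same quantity governs the batch learner at every accuracy.

**Theorem 8 (Batch teaching).** For every $\epsilon>0$,
$$\mathrm{TD}(\epsilon)\ge\frac{A(\epsilon)}{\gamma_+\epsilon},\qquad \mathrm{TD}(2\epsilon)\le6+\frac{6A(\epsilon)}{\gamma_+\epsilon}.$$

We can now state the main result.

**Theorem 9 (Optimal teaching rates).** Fix any bounded kernel, any target, any learner satisfying Assumption 2, and any $p>1$. The following are equivalent.

- (a) $A(\epsilon)=O(\epsilon^{1-p})$.
- (b) Some teaching sequence has $\tau(\epsilon)=O(\epsilon^{-p})$.
- (c) GFT-R, with a constant level $\theta$ satisfying $1+6\Gamma\theta<2^{p-1}$, has $\tau(\epsilon)=O(\epsilon^{-p})$.
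- (d) $\mathrm{TD}(\epsilon)=O(\epsilon^{-p})$.

In the stated ranges, they are also equivalent to the following.

- (e) For $p>3/2$: GFT has $\tau(\epsilon)=O(\epsilon^{-p})$.
- (f) For $p>2$: $\mathrm{ITD}(\epsilon)=O(\epsilon^{-p})$.
- (g) For $p<2$: $h\in\mathcal H$, and some sequence has $\tau_{\mathcal H}(\epsilon)=O(\epsilon^{-2p/(2-p)})$.

Moreover, (b) can hold with an exponent below $1$ only if $h=\sum_i c_iK_{x_i}$ with $\sum_i|c_i|<\infty$. For every other target, the infimum of the exponents attainable in (b) is exactly $p^*$.

For $p>2$, then, the one-step greedy rule matches the rate of a teacher with unlimited computation who knows the loss, the learning rates and the final accuracy.

**Teachers who know the accuracy.** To describe such teachers in the whole range, put
$$p_{\rm fix}=\limsup_{\epsilon\to0}\frac{\log\mathrm{ITD}(\epsilon)}{\log(1/\epsilon)}.$$

**Theorem 10 (Fixed accuracy).** For every $\epsilon<R/8$,
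$$\mathrm{ITD}(\epsilon)\ge\frac{A(\epsilon)}{2\gamma_+R},\qquad \mathrm{ITD}(8\epsilon)\le C\,\frac{A(\epsilon)}{\gamma_-\epsilon}\log\frac R\epsilon,\tag{6}$$
where $C$ depends only on $\Gamma$. Furthermore,
$$\min\{p^*,\,2p^*-2\}\le p_{\rm fix}\le p^*.\tag{7}$$
In particular, $p_{\rm fix}=p^*$ whenever $p^*\ge2$.

The next proposition shows that (e) and (f) need restrictions on $p$, and that the gaps in (6) and (7) are inherent.

**Proposition 11 (Limits).** The following hold for the square loss with a constant learning rate.

1. There are a kernel and a target with $p^*=1$ on which GFT does not achieve $\tau(\epsilon)=O(\epsilon^{-1.46})$.
2. For every $p\in(1,2)$ and $q\in[2p-2,p]$, there are a kernel and a target with $A(\epsilon)=\Theta(\epsilon^{1-p})$ and $\mathrm{ITD}(\epsilon)=\Theta(\epsilon^{-q})$.
3. Fix $\zeta\in(0,1/2)$. For a finite pool with $R=1$ and all numbers given in binary, it is NP-hard to distinguish $\mathrm{ITD}(\epsilon^{3/2})\le\epsilon^{-\zeta}$ from $\mathrm{ITD}(\epsilon)\ge\epsilon^{\zeta-1}$.

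By (6), a linear program determines the ITD up to a factor of about $1/\epsilon$, allowing a constant change in accuracy. By part 3, no polynomial-time method achieves a smaller power of $1/\epsilon$ unless $\mathrm P=\mathrm{NP}$.

## 5 Examples and Results

We now evaluate the characterization for Matérn kernels. Let $\mathcal X$ be the torus $\mathbb R^d/\mathbb Z^d$, and let $K$ be the Green's function of $(1-\Delta)^s$ with $s>d/2$. Then $\mathcal H$ is the Sobolev space $H^s$. Put $\sigma=2s-d$.

Use periodized tensor-product Daubechies wavelets $\psi_I$, with smoothness and number of vanishing moments above $2s+3d+3$. A wavelet of level $j=j(I)$ is normalized as $\psi(2^jx-k)$, and the constant function has level $0$. The coefficients of $h$ are $h_I=2^{jd}\int h\psi_I$. Define
$$W(\epsilon)=\sum_{I:\,|h_I|>\epsilon}2^{\sigma j(I)}.$$

**Theorem 12 (Matérn kernels).** For every continuous $h$ and every $p>1$, the conditions of Theorem 9 hold if and only if $W(\epsilon)=O(\epsilon^{-p})$.

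**Cusps and edges.** Suppose each level $j$ has $\Theta(2^{kj})$ nonzero coefficients, each of size $\Theta(2^{-\beta j})$. This models a singularity of order $\beta$ on a set of dimension $k$. The optimal exponent is then $(2s-d+k)/\beta$, provided this number exceeds $1$.

**Smooth targets.** If $h$ is smooth, then $h$ is the kernel integral of the nonzero smooth density $(1-\Delta)^sh$. So $A$ is bounded, and $h$ is not an absolutely convergent sum of kernel sections. The optimal exponent of a single sequence is exactly $1$. The exponential convergence of parametric teaching is therefore impossible here.

**Greedy against random teaching.** For $1\le q\le\infty$ and $\beta>d/q$, let $\mathcal F$ be the ball of the Besov space $B^\beta_{q,\infty}$ defined by
$$\big\|(h_I)_{j(I)=j}\big\|_{\ell_q}\le2^{-j(\beta-d/q)}\quad\text{for all }j.$$

**Corollary 13 (Minimax ITD).** Suppose that $\beta q\ne2s$ and
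$$p:=\max\Big\{\frac{2s}\beta,\ \frac{2s-d}{\beta-d/q}\Big\}>1.$$
Then
$$\sup_{h\in\mathcal F}\mathrm{ITD}(\epsilon)=\Theta(\epsilon^{-p}).$$
GFT-R attains this rate, and so does GFT if $p>3/2$.

If the inputs are drawn independently of the target, as in RFT, then for each small $\epsilon$ some $h\in\mathcal F$ has $\tau(\epsilon)\ge c\,\epsilon^{-2s/(\beta-d/q)}$ with probability at least $1/2$.

The last exponent exceeds $p$ whenever $q<\infty$. For example, let $d=s=q=2$ and $\beta=3/2$. In the worst case GFT needs $\Theta(\epsilon^{-4})$ examples, which is optimal, while RFT needs $\Omega(\epsilon^{-8})$. The two terms in $p$ resemble the dense and sparse regimes of nonparametric estimation (Donoho et al., 1996).

## 6 Concluding Remarks

The rate at which a kernel learner can be taught is set by the growth of the teaching mass. GFT attains this rate for all sufficiently hard targets, and adding review extends optimality to every exponent above $1$.

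Several questions remain. At unit step size, our bounds place the threshold for the optimality of GFT between $1.46$ and $1.5$. For an individual Matérn target with $p^*<2$, we do not determine where $p_{\rm fix}$ lies in the interval (7). We also do not treat average errors or classification losses.

# Appendix

## A Additional Discussions

**Packs of examples.** Suppose the learner averages the updates of $k$ examples in each step. By convexity, $E_{t+1}$ is at most the average of its $k$ single-example values. Lemmas 3 and 4 then hold with each term averaged over the pack. So Theorem 5 and the lower bounds in Theorems 9 and 10 are unchanged. No pack size improves the rates in Theorem 9, even if only iterations are counted.

## B Detailed Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line.

### Proof of Lemmas 3 and 4

We have $f_0+g-f_t=r_t-e$. By the reproducing property,
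$$E_{t+1}=E_t-2c_t\big(r_t(x_t)-e(x_t)\big)+c_t^2K(x_t,x_t).$$
Here $c_tr_t(x_t)=|c_t||r_t(x_t)|$ and $c_t^2K(x_t,x_t)\le\gamma_+M_K|c_t||r_t(x_t)|$. This proves Lemma 3.

Next use $\omega|r_t(x_t)|\ge|c_t|/\gamma_+$ and $2|c_te(x_t)|\le c_t^2/(2\gamma_+)+2\gamma_+e(x_t)^2$. This gives
$$E_{t+1}\le E_t-\frac{c_t^2}{2\gamma_+}+2\gamma_+e(x_t)^2.$$
Summing proves (3). Hence $\sum_{t<T}c_t^2\le2\gamma_+\|g\|_{\mathcal H}^2+4\gamma_+^2T\|e\|_\infty^2$, and Cauchy–Schwarz gives (4). ∎

Both lemmas can be applied from any starting time, with the current residual in place of $h$.

### Proof of Theorem 5

The learner's coefficients at time $\tau(\lambda_J)$ are feasible for $A(\lambda_J)$. This gives the first inequality.

At time $\tau(\lambda_{j-1})$ the error is at most $2\lambda_j$. Apply (4) from that time with $g=0$. The mass moved from then until $\tau(\lambda_j)$ is at most $4\gamma_+\lambda_j\tau(\lambda_j)$. Sum over $j$, using $\tau(\lambda_0)=0$. ∎

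### Proof of Theorem 6

*Only greedy steps need to be charged for mass.* Let $w(x)$ be the sum of $|c_t|$ over the greedy steps made at $x$ so far. We claim that at all times
$$|\alpha(x)|\le\Gamma w(x).\tag{8}$$
A greedy step preserves (8) because $\Gamma\ge1$.

Consider a review step at $x$ in stage $j$. The first step ever made at $x$ was greedy, so $w(x)\ge\gamma_-\lambda_j$. Reviews occur only when $\|r\|_\infty\le\lambda_j$, so $|c_t|\le\gamma_+\lambda_j\le\Gamma w(x)$. The numbers $c_t$ and $\alpha(x)$ have opposite signs. Hence $|\alpha(x)+c_t|\le\max\{|\alpha(x)|,|c_t|\}$, and (8) is preserved.

*One stage.* Assume inductively that stage $j-1$ has ended with $\sum_xw(x)\le m_{j-1}$. At that moment,
$$\|r\|_\infty\le2\lambda_j,\qquad -\alpha(x)r(x)\le2\theta_j\lambda_j|\alpha(x)|\quad\text{for all }x.$$
The second bound uses $\theta_{j-1}\le\theta_j$. Both bounds also hold at the start of stage $1$, when $\alpha=0$.

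Take any $\nu$ such that $e=h-K\nu$ has $\|e\|_\infty\le\theta_j\lambda_j/4$, and put $g=K\nu$. By (1) and (8), the energy at the start of stage $j$ is
$$E=\sum_x\big(\nu(x)-\alpha(x)\big)\big(r(x)-e(x)\big)\le3\lambda_j\big(\|\nu\|_1+\Gamma\theta_jm_{j-1}\big).$$

Every step of stage $j$ has $|r_t(x_t)|>\theta_j\lambda_j\ge4|e(x_t)|$. By Lemma 3 it lowers the energy by at least $|c_t||r_t(x_t)|/2$. So the greedy steps of this stage have total mass at most $2E/\lambda_j$, and the stage has at most $2E/(\gamma_-\theta_j^2\lambda_j^2)$ steps.

The run does not depend on $\nu$, so we may take the infimum over $\nu$. The greedy mass of the stage is then at most $m_j-m_{j-1}$, and its length is at most $(m_j-m_{j-1})/(\gamma_-\theta_j^2\lambda_j)$. This completes the induction and proves (5).

*Power laws.* For constant $\theta$ with $1+6\Gamma\theta<2^{p-1}$,
$$m_j\le6D\sum_{i\le j}(1+6\Gamma\theta)^{j-i}(\theta\lambda_i/4)^{1-p}\le CD\lambda_j^{1-p}.$$
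Then (5) gives $\tau(\lambda_J)\le CD\lambda_J^{-p}/\gamma_-$. For $\epsilon<R$, choose $J$ with $\lambda_J\le\epsilon<2\lambda_J$. ∎

### Proof of Theorem 7

Choose $\zeta\in(0,1/8)$ so that $\omega'=(\omega-2\zeta)/(1+\zeta)$ satisfies $1/(1+\omega')<p-1$. Note that $\omega'\ge1/2$. Choose $b>1$ so large that $B=b^{1/(1+\omega')}$ satisfies $7B<b^{p-1}$.

Put $\delta_j=b^{-j}R$, and let $\mu_j$ be the mass $\sum|c_t|$ moved before time $\tau(\delta_j)$. Consider the period from $\tau(\delta_{j-1})$ to $\tau(\delta_j)$. Take $g=K\nu$ with $\|e\|_\infty\le\zeta\delta_j$ and $\|\nu\|_1\le2D(\zeta\delta_j)^{1-p}$. Put
$$M_t=\|\nu\|_1+\sum_{s<t}|c_s|,\qquad\rho_t=\|r_t\|_\infty.$$
During the period $\rho_t>\delta_j$. So (1) and Lemma 3 give
$$0<E_t\le(1+\zeta)\rho_tM_t,\qquad E_{t+1}\le E_t-(\omega-2\zeta)\rho_t|c_t|\le E_t\Big(1-\omega'\frac{|c_t|}{M_t}\Big).$$
Three facts follow.

- Since $E_{t+1}\ge0$, we have $|c_t|\le2M_t$, and so $M_{t+1}\le3M_t$.
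- Since $(1-\omega'y)(1+y)^{\omega'}\le1$ for $y\ge0$, the product $E_tM_t^{\omega'}$ does not increase.
- The mass moved from time $t$ to the end of the period is at most $2E_t/\delta_j$. Each step moves mass at least $\gamma_-\delta_j$, so the period is finite.

Let $M$ be the value of $M_t$ at the start of the period. The energy there is at most $2b\delta_jM$. If $M_t$ reaches $BM$, then at the first such time
$$M_t\le3BM,\qquad E_t\le2b\delta_jMB^{-\omega'}=2\delta_jBM.$$
In all cases the period therefore ends with $M_t\le7BM$. This gives
$$\mu_j\le7B\big(\mu_{j-1}+2D(\zeta\delta_j)^{1-p}\big).$$
Because $7B<b^{p-1}$, we obtain $\mu_j\le CD\delta_j^{1-p}$. Finally, $\tau(\delta_j)\le\mu_j/(\gamma_-\delta_j)$, and monotonicity extends the bound to all $\epsilon$. ∎

### Proof of Theorem 8

Write $\gamma=\gamma_+$. The minimizer in (2) equals $\gamma\sum_ir(x_i)K_{x_i}$, where $r$ is its own residual. If $\|r\|_\infty\le\epsilon$, this expansion has mass at most $\gamma n\epsilon$. The lower bound follows.

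For the upper bound we may assume $R>2\epsilon$. Take $g=K\nu$ with $\|e\|_\infty\le\epsilon$, and put $a=\|\nu\|_1>0$. Let $V(S)$ be the minimum value in (2) for a multiset $S$. Testing with $\phi=g$ gives
$$V(S)\le\|g\|_{\mathcal H}^2+\gamma|S|\epsilon^2.\tag{9}$$

*An initial set.* We use Maurey's sampling argument (Pisier, 1981). Let $n_0=\lceil a/(\gamma\epsilon)\rceil$. Draw $x_1,\dots,x_{n_0}$ independently from $|\nu|/a$, and put
$$\beta_i=\operatorname{sign}(\nu(x_i))\frac a{n_0},\qquad\hat g=\sum_i\beta_iK_{x_i}.$$
Then $\mathbb E\|g-\hat g\|_{\mathcal H}^2\le M_Ka^2/n_0\le a\epsilon$. Fix a sample $S_0$ with $\|g-\hat g\|_{\mathcal H}^2\le a\epsilon$.

For every $\phi\in\mathcal H$,
$$\|\phi\|_{\mathcal H}^2\ge2\langle\phi,\hat g\rangle_{\mathcal H}-\|\hat g\|_{\mathcal H}^2,\qquad\gamma(h-\phi)(x_i)^2\ge2\beta_i(h-\phi)(x_i)-\beta_i^2/\gamma.$$
Adding these inequalities cancels $\phi$ and gives
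$$V(S_0)\ge\|g\|_{\mathcal H}^2-\|g-\hat g\|_{\mathcal H}^2+2\sum_i\beta_ie(x_i)-\frac{a^2}{\gamma n_0}\ge\|g\|_{\mathcal H}^2-4\gamma n_0\epsilon^2.\tag{10}$$

*Greedy additions.* While some $x$ has $|r(x)|>2\epsilon$, add it to $S$. Moving the old minimizer by $v$ raises the old objective by at least $\|v\|_{\mathcal H}^2\ge\gamma v(x)^2$. So each addition raises $V$ by at least
$$\min_y\gamma\big(y^2+(r(x)-y)^2\big)\ge2\gamma\epsilon^2.$$
After $k$ additions, (9) and (10) give $2k-4n_0\le n_0+k$. The process therefore stops with at most $6n_0$ points. Let $a$ tend to $A(\epsilon)$. ∎

### Proof of Theorem 9

The function $A$ is nonincreasing and vanishes on $[R,\infty)$. So (a) gives $A(\epsilon)\le D\epsilon^{1-p}$ for all $\epsilon>0$ and some $D$.

Theorems 6 and 7 show that (a) implies (c) and (e). Each of these implies (b). Theorem 5 shows that (b) implies (a), because $\sum_{j\le J}\lambda_j^{1-p}=O(\lambda_J^{1-p})$. Theorem 8 shows that (a) and (d) are equivalent. Clearly (b) implies (f).

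**(f) implies (a).** Let
$$N(\epsilon)=\inf\{\|g\|_{\mathcal H}:\|h-g\|_\infty\le\epsilon\}.$$
Take an optimal sequence of length $T=\mathrm{ITD}(\epsilon)$. Its final model satisfies $\|f_T-f_0\|_{\mathcal H}\le\|g\|_{\mathcal H}+\sqrt{E_T}$ for every $g$. So (3) and (4) give, for every $\delta>0$,
$$N(\epsilon)\le2N(\delta)+\delta\sqrt{2\gamma_+T},\qquad A(\epsilon)\le\sqrt{2\gamma_+T}\,N(\epsilon)+2\gamma_+T\epsilon.\tag{11}$$

Since $p>2$, we can choose $b$ with $b^{p/2-1}>2$. Put $\epsilon_i=b^{-i}R$. Then $N(\epsilon_0)=0$, and the first inequality in (11) gives
$$N(\epsilon_i)\le2N(\epsilon_{i-1})+C\epsilon_i^{1-p/2}.$$
Summing the geometric series yields
$$N(\epsilon)=O(\epsilon^{1-p/2}).\tag{12}$$
The second inequality in (11) now gives (a).

**(b) implies (g).** Let $F_j=f_{\tau(\lambda_j)}-f_0$. By Theorem 5, its coefficients have mass $O(\lambda_j^{1-p})$. Also $\|F_{j+1}-F_j\|_\infty\le2\lambda_j$. By (1),
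$$\|F_{j+1}-F_j\|_{\mathcal H}=O(\lambda_j^{1-p/2}).$$
For $p<2$, the sequence $F_j$ therefore converges in $\mathcal H$. Its limit is $h$, and $\|h-F_j\|_{\mathcal H}=O(\lambda_j^{1-p/2})$. This accuracy is reached after $O(\lambda_j^{-p})$ steps, which proves (g).

**(g) implies (a).** Put $q=2p/(2-p)>2$. Apply (4) from time $\tau_{\mathcal H}(2\delta)$, with $g$ the current residual and $e=0$. The mass moved from then until $\tau_{\mathcal H}(\delta)$ is $O(\delta^{1-q/2})$. Summing over dyadic scales gives the same bound for all the mass moved before $\tau_{\mathcal H}(\delta)$.

From that time, show points with error above $\epsilon$ until none remain. By Lemma 3 each step lowers $\|r_t\|_{\mathcal H}^2$ by at least $\epsilon|c_t|$. So this process stops and adds mass at most $\delta^2/\epsilon$. Taking $\delta=\epsilon^{1-p/2}$ makes both contributions $O(\epsilon^{1-p})$.

**Exponents below one.** If $\tau(\epsilon)=O(\epsilon^{-p})$ with $p<1$, the bound in Theorem 5 is uniform in $J$. The coefficients $c_t$ with $t<\sup_J\tau(\lambda_J)$ are then summable. Their kernel series converges uniformly, and its sum is $h$. Finally, (a) holds for every $p>p^*$ and fails for $1<p<p^*$. This identifies the infimum. ∎

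### Proof of Theorem 10

The lower bound in (6) is (4) with $g=0$.

For the upper bound, choose $J$ with $4\epsilon<\lambda_J\le8\epsilon$. Run GFT-R with $\theta_j=\min\{1,2^{(j-J)/4}\}$. For $j\le J$ we have $\theta_j\lambda_j/4\ge\epsilon$, and $\sum_{j\le J}\theta_j<7$. Hence
$$m_J\le6J\,e^{42\Gamma}A(\epsilon).$$
Since $\theta_j^2\lambda_j=2^{(J-j)/2}\lambda_J$, the sum in (5) is at most $Cm_J/(\gamma_-\epsilon)$. Also $J\le\log_2(R/\epsilon)$. This proves (6).

Theorem 9 gives $p_{\rm fix}\le p^*$. If $p_{\rm fix}\ge2$, part (f) gives the reverse inequality.

Now suppose $p_{\rm fix}<q<2$. Then $\mathrm{ITD}(\epsilon)=O(\epsilon^{-q})$, so (12) holds for every $p>2$. By (11),
$$A(\epsilon)=O\big(\epsilon^{1-p/2-q/2}+\epsilon^{1-q}\big).$$
Letting $p\downarrow2$ and $q\downarrow p_{\rm fix}$ gives $p^*\le1+p_{\rm fix}/2$. This proves (7). ∎

### Proof of Proposition 11

In all three parts, $\mathcal X$ is a subset of a Hilbert space, $K$ is the inner product, and $f_0=0$. We identify linear functions with vectors.

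**Part 1.** We use Theorem 1 of Klusowski & Siegel (2023). For every $a$ above a constant approximately equal to $0.182$, it provides a symmetric set $\mathbb D$ of unit vectors and a vector $h$ in a multiple of its closed convex hull, such that the residuals of matching pursuit satisfy $\|r_n\|\ge cn^{-a}$.

Take $a=0.184$, $\mathcal X=\mathbb D$ and $\gamma_t=1$. Then GFT is matching pursuit. The function $A$ is bounded, so $p^*=1$.

Suppose that GFT has $\tau(\epsilon)=O(\epsilon^{-p})$ with $p>1$. At $n=\tau(\lambda_J)$, Theorem 5 gives
$$\|r_n\|^2=\langle r_n,h\rangle-\langle r_n,f_n\rangle\le\lambda_J\Big(C+\sum_{t<n}|c_t|\Big)=O(\lambda_J^{2-p}).$$
On the other hand, $\|r_n\|^2\ge c\lambda_J^{2ap}$. Hence $p\ge2/(1+2a)>1.46$.

**Part 2.** Let $u$, $v_j$ and $v_j'$, for $j\ge1$, be orthonormal. Take $\gamma_t=1/2$ and
$$\mathcal X=\{u\}\cup\{zu+2^{-jp/2}v_j:|z|\le1,\ j\ge1\}\cup\{2^{-jq/2}v_j':j\ge1\},$$
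$$h=u+\sum_j2^{-j(1-p/2)}v_j+\sum_j2^{-j(1-q/2)}v_j'.$$
Here $M_K=2$ is a valid bound.

Put $M_j=2^{j(p-1)}$. For any $\nu$, the error at the point $2^{-jp/2}v_j$ is at least $2^{-j}-2^{-jp}\|\nu\|_1$. So $A(2^{-j-1})\ge M_j/2$. Truncating the two series gives $A(2^{-J})=O(M_J)$. Thus $A(\epsilon)=\Theta(\epsilon^{1-p})$.

The coordinate $v_j'$ is affected only by its own example. After $n$ showings, the error there is $2^{-j}(1-2^{-jq-1})^n$. Bringing all these errors down to $2^{-J}$ needs $\Omega(2^{Jq})$ steps. It can be done in $\sum_{j\le J}O(2^{jq}(J-j+1))=O(2^{Jq})$ steps.

It remains to teach $u,v_1,\dots,v_J$ in $O(2^{J(2p-2)})$ steps. Let $y$ be the $u$-coordinate of the residual, initially $1$. The teacher postpones correcting $y$ and uses it to control the step sizes. Put $M=\sum_{j\le J}M_j$. For each $j\le J$, make $n_j=\lceil8MM_j\rceil$ steps with coefficient exactly $\kappa_j=M_j/n_j\le1/(8M)$.

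To realize such a step, note that the residual at $zu+2^{-jp/2}v_j$ is $zy+b$, with $b\in[0,2^{-j}]$. Choose $z=(2\kappa_j-b)/y$. While $y\ge1/2$, this has $|z|\le1$, and the step lowers $y$ by at most $4\kappa_j^2$. The total decrease is at most $4\sum_jM_j\kappa_j\le1/2$. So all the steps are feasible.

These steps fit $v_1,\dots,v_J$ exactly, and there are at most $8M^2+J$ of them. By Lemma 3, $|y|\le\|h\|$ throughout. Showing $u$ another $O(J)$ times gives $|y|\le2^{-J}$. The uniform error is then at most $2^{1-J}$.

**Part 3.** We reduce from Subset Sum. Let the input integers be positive with sum $S$, and let the target sum lie in $[1,S]$. Divide by $S$ to obtain $a_1,\dots,a_n,b\in(0,1]$.

Let $u_1,\dots,u_n,v$ be orthonormal, and let $\xi>0$ be small. The pool consists of the vectors $u_i$ and
$$\phi_i=(1-\xi^2)u_i+\xi a_iv.$$
All have norm at most $1$. Take $\gamma_t=1$, $h=\sum_iu_i+\xi bv$ and $\epsilon=\xi^2/(5S^2)$. Then $R=1$.

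Write the residual as $\sum_iy_iu_i+\xi zv$. Showing $u_i$ sets $y_i=0$ and leaves $z$ unchanged. Suppose $|y_i|\le1$ and $|z|\le2$. Then showing $\phi_i$ has a coefficient $c_t$ with $|c_t-y_i|\le3\xi^2$. It subtracts $c_ta_i$ from $z$ and leaves $|y_i|\le4\xi^2$.

Let $P$ be the set of indices $i$ for which $\phi_i$ has been shown before any showing of $u_i$. By induction, for $T\le1/(14S\xi^2)$,
$$\Big|z-\Big(b-\sum_{i\in P}a_i\Big)\Big|\le7T\xi^2\le\frac1{2S}.$$
This also maintains $|z|\le2$.

If no subset sums to $b$, then $|z|\ge1/(2S)$ throughout this time. Since $r(\phi_1)-(1-\xi^2)r(u_1)=\xi^2a_1z$, the error is at least $\xi^2/(4S^2)>\epsilon$. So $\mathrm{ITD}(\epsilon)\ge1/(70S^3\epsilon)$.

If a subset sums to $b$, show its vectors $\phi_i$ and then all the $u_i$. This takes at most $2n$ steps and leaves error at most $14n\xi^4$.

Choose $\xi=(2nS)^{-k}$, with $k$ a sufficiently large constant depending on $\zeta$. This gives the claimed gap with polynomial bit length. ∎

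### Proof of Theorem 12

We use the following standard properties of periodized compactly supported wavelets (Daubechies, 1992).

- Every bounded $f$ has $|f_I|\le C_0\|f\|_\infty$.
- Each point lies in $O(1)$ supports on each level.
- Each support meets $O(1)$ supports on each equal or coarser level.
- The expansion of a continuous function, summed by levels, converges uniformly.

Identify each $I$ with its dyadic cube. At most $2^d$ indices share a cube. We also need, for $j=j(I)$,
$$\big|(1-\Delta)^{\pm s}\psi_I(x)\big|\le C\,2^{\pm2sj}\big(1+2^j\operatorname{dist}(x,I)\big)^{-2d-2}.\tag{13}$$
Indeed, before periodization this function equals $2^{\pm2sj}\Psi(2^jx-k)$, where $\hat\Psi(\xi)=(4^{-j}+|\xi|^2)^{\pm s}\hat\psi(\xi)$. The derivatives of $\hat\Psi$ up to order $2d+2$ are bounded in $L^1$, uniformly in $j$. This follows from the vanishing moments near $\xi=0$ and from the smoothness at infinity. Fourier inversion and periodization give (13).

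**Necessity.** Let $\nu$ be finitely supported and let $t>0$. Call a dyadic cube $Q$ *heavy* if $|\nu|(Q)>t\,2^{\sigma j(Q)}$. Then
$$\sum_{Q\text{ heavy}}2^{\sigma j(Q)}=\sum_x|\nu(x)|\sum_{Q\ni x,\ Q\text{ heavy}}\frac{2^{\sigma j(Q)}}{|\nu|(Q)}\le\frac{\|\nu\|_1}{t(1-2^{-\sigma})}.\tag{14}$$
The last step holds because the inner terms are below $1/t$ and grow by a factor of at least $2^\sigma$ per level.

By (13),
$$|(K\nu)_I|\le C2^{-\sigma j}\sum_{n\in\mathbb Z^d}(1+|n|)^{-2d-2}\,|\nu|(I+2^{-j}n).$$
So if $|(K\nu)_I|>\epsilon$, then for some $n$ the cube $I+2^{-j}n$ is heavy with $t=c\epsilon(1+|n|)^{d+1}$. For fixed $n$, the shift permutes the cubes on each level. Summing (14) over $n$ gives
$$\sum_{I:\,|(K\nu)_I|>\epsilon}2^{\sigma j(I)}\le C\|\nu\|_1/\epsilon.$$

Put $C_1=C_0+1$. If $\|h-K\nu\|_\infty\le\epsilon$, then $|h_I|>C_1\epsilon$ implies $|(K\nu)_I|>\epsilon$. Therefore
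$$W(C_1\epsilon)\le C\,A(\epsilon)/\epsilon.\tag{15}$$
Thus condition (a) implies $W(\epsilon)=O(\epsilon^{-p})$.

**Sufficiency.** Since $W$ is nonincreasing and vanishes for large $\epsilon$, we may suppose $W(\epsilon)\le D\epsilon^{-p}$ for all $\epsilon>0$. Put $\rho=\sigma/(2p)$.

Keep an index $I$ if, for some $n\ge0$, an index $I'$ of level $j(I)+n$ has $|h_{I'}|>\epsilon2^{-\rho n}$ and the supports of $\psi_I$ and $\psi_{I'}$ meet. Each pair $(I',n)$ causes $O(1)$ indices to be kept. Hence
$$\sum_{I\text{ kept}}2^{\sigma j(I)}\le C\sum_{n\ge0}2^{-\sigma n}W(\epsilon2^{-\rho n})\le CD\epsilon^{-p}.$$
In particular, $g=\sum_{I\text{ kept}}h_I\psi_I$ is a finite sum.

Fix $x$, and let $j_0$ be the lowest level of a discarded index whose support contains $x$. Every $I'$ of level $j_0+n$ whose support contains $x$ then has $|h_{I'}|\le\epsilon2^{-\rho n}$. Summing over $n$ gives $\|h-g\|_\infty\le C\epsilon$.

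Write $g=\int K_x\,\varphi(x)\,dx$ with $\varphi=(1-\Delta)^sg$. By (13),
$$\|\varphi\|_{L^1}\le C\sum_{I\text{ kept}}|h_I|2^{\sigma j(I)}\le CD\epsilon^{1-p}+C\sum_{i\ge0}2^{i+1}\epsilon\,W(2^i\epsilon)\le CD\epsilon^{1-p}.$$
The last step uses $p>1$. Since $K$ is uniformly continuous, we can replace $\varphi(x)\,dx$ by a finitely supported measure of no greater mass, at an additional error of at most $\epsilon$. Thus $A(C\epsilon)\le CD\epsilon^{1-p}$, with constants independent of $h$. ∎

### Proof of Corollary 13

**Upper bound.** Let $h\in\mathcal F$ and $q<\infty$. On level $j$, at most $\min\{C2^{jd},\,2^{-j(\beta q-d)}\epsilon^{-q}\}$ coefficients exceed $\epsilon$. None does unless $2^{j(\beta-d/q)}<1/\epsilon$. Hence
$$W(\epsilon)\le C\sum_{j:\ 2^{j(\beta-d/q)}<1/\epsilon}\min\big\{2^{2sj},\,2^{(2s-\beta q)j}\epsilon^{-q}\big\}.$$

If $\beta q>2s$, the terms decay geometrically on both sides of $2^{j\beta}\asymp1/\epsilon$. The sum is then $O(\epsilon^{-2s/\beta})$. The same bound is immediate for $q=\infty$. If $\beta q<2s$, the last term dominates, and the sum is $O(\epsilon^{-\sigma/(\beta-d/q)})$.

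In each case $W(\epsilon)\le C\epsilon^{-p}$ uniformly on $\mathcal F$. Apply the sufficiency part of Theorem 12, followed by Theorem 6 or Theorem 7.

**Lower bound.** Take $h=2C_1\epsilon\sum_{I\in P}\psi_I$, where $P$ is a set of indices on one level $j$. Then $R\le C\epsilon$. By (4) with $g=0$ and by (15),
$$\mathrm{ITD}(\epsilon)\ge cA(\epsilon)/\epsilon\ge c\,|P|\,2^{\sigma j}.$$
If $P$ is the whole level, then $h\in\mathcal F$ for some $j$ with $2^{j\beta}\asymp1/\epsilon$. This gives $c\epsilon^{-2s/\beta}$. If $P$ is a single index, then $h\in\mathcal F$ for some $j$ with $2^{j(\beta-d/q)}\asymp1/\epsilon$. This gives $c\epsilon^{-\sigma/(\beta-d/q)}$.

**Target-independent inputs.** Use the single-index targets, and fix $T$. By averaging over $I$, some support on level $j$ receives at most $CT2^{-jd}$ of the first $T$ inputs in expectation. By Markov's inequality, it receives at most twice that number with probability at least $1/2$. On this event, (3) with $g=0$ gives
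$$\|f_t-f_0\|_{\mathcal H}^2\le C\epsilon^2\,T2^{-jd}\qquad\text{for all }t\le T.$$

If $\|r_t\|_\infty\le\epsilon$, then $F=f_t-f_0$ has $|F_I|\ge\epsilon$. Also $F_I=2^{jd}\langle F,(1-\Delta)^{-s}\psi_I\rangle_{\mathcal H}$. By (13),
$$\|(1-\Delta)^{-s}\psi_I\|_{\mathcal H}^2=\int\psi_I\,(1-\Delta)^{-s}\psi_I\le C2^{-j(d+2s)}.$$
Hence $\|F\|_{\mathcal H}^2\ge c\epsilon^22^{\sigma j}$. The two bounds are incompatible when $T<c\,2^{2sj}$. Since $2^{2sj}\asymp\epsilon^{-2s/(\beta-d/q)}$, this proves the last claim. ∎
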